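# Fully Dynamic Hierarchical $k$-Means at the Cost of Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-means and $k$-median under point insertions and deletions. Bhattacharya, Costa, Farokhnejad, Jiang, Jin and Lou obtained a $\mathrm{poly}(1/\epsilon)$-approximation with $\tilde O(k^\epsilon)$ update time for one fixed $k$ in Euclidean space. This mirrors the tradeoff for approximate nearest neighbor (ANN) search.

We prove that ANN search is the only bottleneck, in every metric space and for all $k$ at once. From any $c$-ANN structure that supports deletions, we obtain a fully dynamic hierarchical clustering whose $k$-th level is a $\mathrm{poly}(c)$-approximation for every $k$. An update costs polylogarithmically many ANN operations and changes polylogarithmically many centers at each level. The bounds are amortized and hold against an oblivious adversary. Conversely, dynamic clustering answers ANN queries.

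The algorithm needs no hashing, epochs, linear programming or static clustering subroutine. It gives each point a price, determined by a sparse system of pointers, and sorts the points by price.

## 1 Introduction

Let $X$ be a weighted set of points in a metric space, and let $z\ge1$. The cost of a center set $S$ is
$$\mathrm{cost}(X,S):=\sum_{x\in X}w(x)\,\mathrm{dist}(x,S)^z ,$$
and $\mathrm{OPT}_k$ is the least cost of $k$ centers. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. A dynamic algorithm maintains a solution while points enter and leave $X$. It is measured by its approximation ratio, its update time and its *recourse*, the number of centers changed per update.

For general metrics, a constant ratio is known with $\tilde O(k)$ update time and $\tilde O(1)$ recourse [BCF25], recently also with worst-case bounds [Fan26]. For Euclidean space, [BCF+25] lowered the update time to $\tilde O(k^\epsilon)$, using range queries and an implicit assignment built on consistent hashing.

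Two questions remain. First, is dynamic clustering any harder than ANN search? Consistent hashing incurs a polynomial overhead of its own in high dimensions, so a faster ANN structure would not speed up the algorithm of [BCF+25]. Second, must $k$ be fixed in advance? Running one copy for each $k$ gives up sublinear update time. We answer both questions negatively.

A *hierarchy* is an ordering $p_1,p_2,\dots$ of $X$ in which every point except $p_1$ has an earlier point as its *parent*. Level $k$ has the centers $S_k:=\{p_1,\dots,p_k\}$ and assigns each point to its first ancestor in $S_k$, possibly itself. Thus level $k-1$ arises from level $k$ by merging two clusters. A *move* inserts, removes or relocates one point of the ordering. It exchanges at most one center of each $S_k$.

**Theorem 1.1.** *Let $z\ge1$, and consider any metric space that has a $c$-ANN structure with time $T$ (Definition 2.1). There is a randomized fully dynamic algorithm that maintains a hierarchy on at most $n$ weighted points, with the following guarantees.*

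1. *With high probability, at all times and for every $k$, the assignment at level $k$ costs at most $(2c)^{O(z)}\cdot\mathrm{OPT}_k$.*
2. *The ordering is explicit and, with high probability, undergoes $\tilde O(1)$ amortized moves per update.*
3. *The expected amortized update time is $\tilde O(T(n))$.*
4. *The center of any point at any level can be found in $\tilde O(T(n))$ time. Any $\mathrm{OPT}_k$ can be estimated within a factor $(2c)^{O(z)}$ in $\tilde O(1)$ time.*

*If only the levels $k\le K$ are required, $T(n)$ can be replaced by $T(\tilde O(K))$.*

Known ANN structures give the following bounds for $k$-means and $k$-median. Each holds for all $k\le K$ simultaneously, with $\tilde O(1)$ recourse.

| Metric | ANN structure | Ratio | Update time |
|---|---|---|---|
| $\ell_p^d$, $1\le p\le2$ | locality-sensitive hashing, $c=O(1/\epsilon)$ [DIIM04] | $\mathrm{poly}(1/\epsilon)$ | $\tilde O(dK^\epsilon)$ |
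| doubling dimension $D$ | navigating nets, $c=O(1)$ [KL04] | $O(1)$ | $\tilde O(2^{O(D)})$ |
| fixed, preprocessed planar graph on $N$ vertices | $O(\log N)$ trees of stretch 3 [GKR01], searched by centroid decomposition | $O(1)$ | $\tilde O(\mathrm{polylog}\,N)$ |
| arbitrary | linear scan, $c=1$ | $O(1)$ | $\tilde O(K)$ |

The first and last rows maintain all the top $K$ levels within the time that [BCF+25] and [BCF25] spend on level $K$ alone.

The dependence on ANN search is necessary. In Section 9 we show that the assignment at a single level yields approximate nearest neighbors, and that the centers alone yield nearest neighbor distances.

The theorem has limitations. The adversary is oblivious and the bounds are amortized, whereas [Fan26] gives worst-case bounds for adaptive updates in general metrics. The ratio is a large power of $c$, namely $O(c)^{24z}$ for the center sets. It therefore does not match the static ratio $O(1/\epsilon)$ for Euclidean $k$-means [JJLL25].

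### 1.1 Technical Contributions

**An ordering defined by local rules.** Our starting point is the static online median algorithm of Mettu and Plaxton [MP03]. It values a ball by its radius and weight, picks the most valuable ball far from all earlier centers, and descends through heavy smaller balls to a new center. Each choice depends on the earlier ones, so one update can propagate through the whole ordering.

We remove this dependence. For every radius and weight we keep a separated family of heavy balls. *Every* such ball descends to a point, and the price of a point is the largest value that reaches it. No pointer depends on which centers have been chosen.

**Tolerating duplicates.** The difficulty is that two overlapping balls may descend to different points. With exactly $k$ centers, a single duplicate can make the ratio unbounded. Letting each ball defer to a heavier neighbor does not work either, since a chain of deferrals can drift by a logarithmic factor.

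We allow a ball to defer only to a neighbor that cannot defer in turn. Duplicates remain, but only beside a ball whose mass is widely spread. In such a ball, every solution either opens many centers or pays a large cost. A single counting inequality (Lemma 5.6) then absorbs all duplicates.

**Nets without sparse partitions.** In a general metric, one net point may cover almost all the data, and an ANN structure may keep returning the point that will be deleted next. We maintain nets by adapting the leveling scheme with random choices that Baswana, Gupta and Sen introduced for maximal matching [BGS11].

### 1.2 Related Work

The closest earlier reduction is from dynamic facility location to nearest neighbor search [BGJQ24]. That problem has no bound on the number of centers. For Euclidean $k$-median, dynamic tree embeddings give a logarithmic ratio [GJK+26]. For $k$-center, see [BEF+23] for algorithms based on hashing, [ŁHG+24] for rank functions with constant recourse, and [SS19] for dynamic hierarchies in low dimensions.

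Static hierarchies with constant ratio are due to Plaxton [Pla06] and Lin et al. [LNRW10]. Dupré la Tour and Saulpic [DS24] implemented the Mettu–Plaxton algorithm statically with approximate balls. Our Lemma 5.7 plays the role of the robust centers of [FLNS21, BCF25].

## 2 Notations and Preliminaries

**Parameters and Assumptions.** Distances between distinct points lie in $[1,\Delta]$, so we may assume $c\le\Delta$. Weights are positive integers with total at most $W$. The input starts empty and undergoes $\mathrm{poly}(n)$ updates that are fixed in advance. Let $P$ be the set of all points that ever appear.

The notation $\tilde O$ hides powers of $\log(nW\Delta)$, and $\Lambda=\Theta(\log(nW\Delta))$ is a sufficiently large integer. We define $\mathrm{OPT}_k$ using centers from $X$. Allowing centers from any larger space lowers it by a factor of at most $2^z$.

**Notations.** $\mathrm{Ball}(x,r)$ is the closed ball, and $w(A)$ is the weight of $X\cap A$. A set is *$r$-separated* if all its pairwise distances exceed $r$.

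**Definition 2.1.** Let $T$ be nondecreasing. A *$c$-ANN structure with time $T$* is built on a set $Y$ of $m$ points and supports deletions, in total time $mT(m)$. A query $q$ takes time $T(m)$, leaves the structure unchanged, and returns a point $y\in Y$ and a *reported distance* $\hat d\ge\mathrm{dist}(q,y)$. For every fixed deletion sequence and fixed $q$, with probability at least $2/3$ over the coins drawn at construction,
$$\hat d\le c\cdot\mathrm{dist}(q,Y).\tag{1}$$
An empty set reports $\infty$.

Our algorithm sees the metric only through these answers.

**Lemma 2.2.** *Let $Y\subseteq P$ be a dynamic set of at most $n$ points. Its insertions may depend on earlier answers, but suppose the order in which its items are deleted is fixed in advance. Then updates take $\tilde O(T(n))$ amortized time, queries take $\tilde O(T(n))$ time, and with high probability (1) holds at all times for all $q\in P$.*

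*Proof.* Store $Y$ in $\tilde O(1)$ blocks by the logarithmic method [BS80]. Whenever a block is formed, build $\Lambda$ fresh structures on it. A query returns the answer with the smallest reported distance. The contents of a block and its deletion order are fixed before its coins are drawn. A union bound over the blocks, their states and $q\in P$ finishes the proof. ∎

We call the operations of Lemma 2.2 *ANN operations*. Each component of our algorithm uses its own coins and receives input only from earlier components. We may therefore treat its input sequence as fixed, and the deletion order of every set it stores is determined by that input and by samples drawn independently of its ANN structures.

From now on we assume that all answers satisfy (1). Formally, we analyze the run in which wrong answers are corrected. It coincides with the real run with high probability.

**Organization.** Section 3 gives three data structures, and Section 4 uses them to define the ordering. Sections 5 and 6 analyze it. Section 7 adds cost estimates and parents, and Section 8 treats the top $K$ levels. Section 9 proves the converse.

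## 3 Data Structures from Nearest Neighbor Search

### 3.1 Net Structure

**Lemma 3.1 (Nets).** *For $r>0$ and a dynamic set $Y$, one can maintain an $r$-separated set $N\subseteq Y$ such that every point of $Y$ is within $5c^2r$ of $N$. A point leaves $N$ only when it is deleted from $Y$. The expected amortized number of ANN operations is $O(\log n)$.*

*Proof.* Let $R:=2cr$. We keep $R$-separated sets $H_0,H_1,\dots$ of *hubs*. A hub remains in its set until it is deleted. Every other point is either a *guest* of a hub within distance $cR$, or a *member* of a hub within distance $2cR$. Its level is the level of that hub.

**Maintaining the hubs.** To *place* a point, query $H_0$. If the reported distance is at most $cR$, the point becomes a guest of the answer. Otherwise it is farther than $R$ from $H_0$, and it joins $H_0$. We place each inserted point. When a hub is deleted, we place all its guests and members again.

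Whenever a hub of level $\ell$ has at least $2^{\ell+1}$ guests, take exactly that many and query each in $H_{\ell+1}$. Those with reported distance at most $cR$ become guests of their answers. Let $G$ be the set of the others.

- If $|G|<2^\ell$, the points of $G$ stay where they are.
- Otherwise, a uniformly random $g\in G$ joins $H_{\ell+1}$, and the rest of $G$ become its members.

This preserves separation. It also preserves the distance bounds, since $G$ has diameter at most $2cR$. There are $O(\log n)$ levels, and at least half of the queried points rise one level. Hence each placement accounts for $O(\log n)$ operations.

**Counting placements.** Let $G_g$ be the set from which hub $g$ was chosen, with $G_g=\{g\}$ at level 0. A hub of level $\ell$ has $2^{\ell-1}\le|G_g|\le2^\ell$ and fewer than $2^{\ell+1}$ guests. Its deletion therefore causes at most $6|G_g|$ placements.

Suppose the input has $I$ insertions, and extend it by deleting all surviving points. The deletion order is fixed. So, conditioned on the past, the expected number of points of $G_g$ deleted no later than $g$ is at least $|G_g|/2$. Each such point is $g$ or a member of $g$ when it is deleted, so it is counted for only one hub. Thus $\mathbb E\sum_g|G_g|\le2I$, and the expected number of placements is $O(I)$.

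**Selecting the net.** To *examine* a hub, query it in $N$. If the reported distance exceeds $cr$, it joins $N$. Otherwise it is *blocked* by the answer. We examine a hub when it is created and whenever its blocker is deleted.

The hubs blocked by one point are pairwise within $2cr=R$, so there is at most one per level. A deletion therefore causes $O(\log n)$ re-examinations. Every point is within $2cR+cr\le5c^2r$ of $N$. ∎

### 3.2 Pointer Structure

A *pointer of radius $\rho$* from $u$ to a set $Y$ either targets a point of $Y$ within $c\rho$ of $u$, or is null. It may be null only if $\mathrm{dist}(u,Y)>\rho$.

**Lemma 3.2 (Pointers).** *Let $A$ and $Y$ be dynamic sets, with $A$ always $2c\rho$-separated. One can maintain a pointer of radius $\rho$ from each $u\in A$ to $Y$. An update takes $O(1)$ ANN operations and changes at most one pointer. No two pointers share a target.*

*Proof.* The last claim follows from separation. When $u$ is inserted or loses its target, query $Y$ and accept the answer if the reported distance is at most $c\rho$.

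When $y$ is inserted into $Y$, query it in $A$. If the reported distance is at most $c\rho$ and the answer has a null pointer, direct that pointer to $y$. Any $u\in A$ within $\rho$ of $y$ is within $(c+1)\rho\le2c\rho$ of the answer, so it is the answer. ∎

### 3.3 Heavy Point Structure

**Lemma 3.3 (Heavy Points).** *For $r>0$ and $\omega\ge1$, one can maintain $Y\subseteq X$ with $\tilde O(1)$ ANN operations and changes per update, such that with high probability, at all times:*

1. *every $y\in Y$ satisfies $w(\mathrm{Ball}(y,4cr))\ge\omega/2$;*
2. *every $x\in X$ with $w(\mathrm{Ball}(x,r))\ge2\omega$ is within $r$ of $Y$.*

*Proof.* Keep samples $Z_1,\dots,Z_\Lambda$, with union $Z$. An inserted point $x$ joins each sample independently with probability $1-e^{-w(x)/(2\omega)}$.

To *test* $x\in Z$, query it in every sample. If at least $\Lambda/2$ reported distances are at most $2cr$, the corresponding answers become the *witnesses* of $x$. Otherwise $x$ has no witnesses. Whenever $\Lambda$ points share a witness, they drop all their witnesses and form a *bundle*. The set $Y$ consists of the points that have witnesses or belong to a bundle.

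We test a point of $Z$ when it is inserted and when one of its witnesses is deleted. When a bundled point is deleted, we dissolve its bundle and test the remaining points. An update thus causes at most $2\Lambda$ tests.

For Item 1, if $y\in Y$, then $\mathrm{Ball}(y,4cr)$ contains at least $\Lambda/2$ sample points, counted with multiplicity. If the ball has weight less than $\omega/2$, the expected count is at most $\Lambda/4$. Chernoff and union bounds exclude this.

For Item 2, each sample meets $B:=\mathrm{Ball}(x,r)$ with probability at least $1-1/e$. With high probability at least half of them do. Let $y$ be the most recently inserted point of $Z\cap B$. All current points of $Z\cap B$ are within $2r$ of $y$ and were present at each of its tests. So $y$ passed every test, and $y\in Y$. ∎

## 4 Our Dynamic Algorithm

Set
$$\kappa:=100c,\qquad\Gamma:=\kappa^8,\qquad r_i:=\Gamma^i,\qquad\omega_j:=\Gamma^{zj}.$$
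Let $J\ge0$ be the least integer with $\omega_J\ge W$. We use *scales* $-J-2\le i\le\lceil\log_\Gamma\Delta\rceil$ and *classes* $0\le j\le J$. There are $\tilde O(1)$ pairs $(i,j)$.

**Step 1: Nodes.** For $j\ge1$, let $Y_{i,j}$ be the set of Lemma 3.3 with parameters $r_i$ and $\omega_j$. Let $Y_{i,0}:=X$. Maintain a net $N_{i,j}$ of $Y_{i,j}$ with separation $\kappa^6r_i$.

An element of $N_{i,j}$, labeled by $(i,j)$, is a *node*. Its *price* is $i+j$, and its *core* is the ball of radius $\kappa r_i$ around it.

For $x\in X$, let $j(x,i)$ be the largest $j\ge0$ with $2\omega_j\le w(\mathrm{Ball}(x,r_i))$, or $0$ if there is none. It is nondecreasing in $i$, and
$$w(\mathrm{Ball}(x,r_i))<2\omega_{j(x,i)+1}.\tag{2}$$
By Lemmas 3.1 and 3.3, the following hold with high probability.

- **(N1)** $N_{i,j}$ is $\kappa^6r_i$-separated.
- **(N2)** The core of a node of class $j$ has weight at least $\omega_j/2$.
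- **(N3)** For $x\in X$ and $j\le j(x,i)$, some node of $N_{i,j}$ is within $r_{i+1}/2$ of $x$.

**Step 2: Pointers.** Each node $u\in N_{i,j}$ above the bottom scale has a *side pointer* of radius $\kappa^4r_i$ to $N_{i,j+1}$, which is null if $j=J$. For every class $j'$, it also has a *down pointer* to $N_{i-1,j'}$, of radius
$$\kappa^5r_i\ \text{ if } j'>j,\qquad \kappa^3r_i\ \text{ if } j'=j,\qquad \kappa^2r_i\ \text{ if } j'<j.$$
Lemma 3.2 applies by (N1). The down pointer to class 0 is never null, by (N3).

**Step 3: Successors.** Let $j'$ be the largest class for which the down pointer of $u$ is not null.

- If $j'\le j$, and the side pointer of $u$ targets a node $v$ whose own side pointer is null, then the successor of $u$ is $v$. This is a *side step*.
- Otherwise, the successor is the target of the down pointer to class $j'$. This is a *down step*.

Following successors from $u$ gives its *path*, which ends at a point of $X$ at the bottom scale.

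**Step 4: The ordering.** The *price of a point* $p$ is the largest price of a node whose path ends at $p$. We order $X$ by nonincreasing price, with arbitrary ties.

**Lemma 4.1.** *A path starting at scale $i$ has length at most $\kappa^6r_i/25$. At most one node of each $N_{i,j}$ has its path ending at a given point. Every point has price at least $-1$.*

*Proof.* Two side steps are never consecutive. So the steps starting at scale $s$ have total length at most $(c\kappa^4+c\kappa^5)r_s\le\kappa^6r_s/50$. Summing over $s\le i$ proves the first claim, and (N1) gives the second. By (N3), every $p\in X$ is itself a node of $N_{-1,0}$. Its path has length less than 1, so it ends at $p$. ∎

## 5 Approximation Ratio Analysis

Fix a time and a prefix $S=S_k$. Let $L\ge-1$ be the price of $p_k$, and put
$$\lambda:=\Gamma^{zL},\qquad\beta:=2(2\Gamma^3)^z.$$
All points of $S$ have price at least $L$, and all other points have price at most $L$.

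**Lemma 5.1 (Approximation Ratio).** *We have $\mathrm{cost}(X,S)\le3\beta\cdot\mathrm{OPT}_k$. Moreover, $\mathrm{OPT}_{k'}\ge(k-k')\lambda$ for every $1\le k'\le k$.*

Throughout the proof, fix a nonempty set $O\subseteq X$. For a set $A$, let
$$\mu(A):=\sum_{x\in X\cap A}w(x)\,\mathrm{dist}(x,O)^z,$$
and let $C:=\mathrm{cost}(X,O)$.

### 5.1 Reassigning a Cluster

For distinct $o,p\in X$, let $\ell\ge-2$ be the scale with $r_{\ell+1}<\mathrm{dist}(o,p)\le r_{\ell+2}$. Define
$$g(o,p):=\omega_{j(o,\ell)}\,r_\ell^z,\qquad g(o,o):=0,\qquad g(o):=\min_{p\in S}g(o,p).$$

**Lemma 5.2.** *$\mathrm{cost}(X,S)\le\beta\big(C+\sum_{o\in O}g(o)\big)$.*

*Proof.* Reassign the cluster of $o$ to the point $p$ attaining $g(o)$. Nothing changes if $p=o$. Otherwise, distances from points outside $\mathrm{Ball}(o,r_\ell)$ grow by a factor of at most $2\Gamma^2$. Points inside this ball are within $2\Gamma^2r_\ell$ of $p$. By (2), together they pay at most $2\Gamma^z\omega_{j(o,\ell)}(2\Gamma^2r_\ell)^z=\beta\, g(o)$. ∎

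**Lemma 5.3.** *$g(o)\le\lambda$ for every $o\in X$.*

*Proof.* Assume $o\notin S$, and let $p$ be its nearest point in $S$. By (N3), there is a node of scale $\ell$ and class $j(o,\ell)$ within $r_{\ell+1}/2$ of $o$. Its path ends within $r_{\ell+1}<\mathrm{dist}(o,S)$ of $o$, hence outside $S$. Therefore $\ell+j(o,\ell)\le L$. ∎

It remains to show that, for all but $C/\lambda$ centers of an optimal $O$, the term $g(o)$ can be charged to $C$ directly.

### 5.2 Anchors and Regions

Let $u$ be a node of scale $i$ and price at least $L$. It is above the bottom scale, where all prices are at most $-2$. Its *excess* is its price minus $L$. We call $u$ *$\rho$-clear* if no node of scale $i-1$ and price at least $L$ is within $\rho$ of it.

**Lemma 5.4.** *Suppose $u$ is $\rho$-clear, and let $x\in X$ satisfy $\mathrm{dist}(u,x)\le\rho-r_i$. Then $w(\mathrm{Ball}(x,r_{i-1}))<2\omega_{L-i+1}$, and no node at $x$ has scale less than $i$ and price at least $L$.*

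*Proof.* Clearness and (N3) give $i-1+j(x,i-1)<L$, so the first claim follows from (2). For the second, scale $i-1$ is excluded by definition. A node at $x$ of scale at most $i-2$ and price at least $L$ has its core inside $\mathrm{Ball}(x,r_{i-1})$. This core weighs at least $\omega_{L-i+2}/2\ge2\omega_{L-i+1}$, a contradiction. ∎

For each $p\in S$, take a path that ends at $p$ and starts at a node of price at least $L$. The *anchor* of $p$ is the last node of price at least $L$ on this path. The $k$ anchors are distinct.

A side step raises the price, so the step leaving an anchor is a down step. It goes to the largest available class and reaches a price below $L$. Hence all down pointers from the anchor to classes of price at least $L$ are null. For an anchor of scale $i$, Step 2 therefore gives:

| Excess | Clear for | Length of the next step |
|---|---|---|
| $0$ | $\rho=\kappa^5r_i$ | at most $c\kappa^3r_i$ |
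| $1$ | $\rho=\kappa^3r_i$ | at most $c\kappa^2r_i$ |
| $\ge2$ | $\rho=\kappa^2r_i$ | at most $c\kappa^2r_i$ |

We now attach regions to two kinds of nodes.

- A node of scale $i$, not necessarily an anchor, is *spread* if it has excess at least 2 and is $\kappa^2r_i$-clear. Its region is the ball of radius $2\kappa r_i$ around it.
- An anchor of scale $i$ is *regular* if no spread node of scale $i$ is within $\kappa^5r_i$ of it. It then has excess 0 or 1. Its region is the ball around it of radius $\kappa^4r_i/10$ or $\kappa^3r_i/10$, respectively.

We write $R(u)$ for the region of $u$.

**Lemma 5.5.** *If the regions of two distinct nodes intersect, then both nodes are spread, and they have the same scale and different excesses.*

*Proof.* Suppose first that the scales differ. The node of larger scale $i$ is $\rho$-clear for some $\rho\ge\kappa^2r_i$, and its region has radius at most $\rho/10$. By Lemma 5.4, the other node is farther than $\rho-r_i$ from it. The other region has radius at most $r_i$, so the two are disjoint.

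Now let both scales be $i$. Regions of the same class are disjoint by (N1). The regions of a regular anchor and a spread node are disjoint by the definition of regularity.

The remaining case is two regular anchors, $u$ of excess 0 and $v$ of excess 1. If their regions intersect, then $\mathrm{dist}(u,v)\le\kappa^4r_i$, so the side pointer of $u$ is not null. All down pointers of $u$ to larger classes are null, and yet $u$ takes a down step. By Step 3, the target of its side pointer also has a side pointer that is not null.

Following the two side pointers gives a node of excess 2 within $2c\kappa^4r_i=\kappa^5r_i/50$ of $u$. Since $u$ is $\kappa^5r_i$-clear, this node is spread. That contradicts the regularity of $u$. ∎

### 5.3 Counting the Anchors

Call a regular anchor $u$ of scale $i$ *matched* if $R(u)$ contains exactly one point of $O$, and this point is within $2\kappa r_i$ of $u$. Let $q$ be the number of matched anchors.

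**Lemma 5.6.** *$2k-q\le|O|+C/\lambda$.*

*Proof.* Define the measure $\nu(A):=|O\cap A|+\mu(A)/\lambda$. Its total mass is the right-hand side. We find mass 1 for every matched anchor and mass 2 for every other anchor.

**Regular anchors.** A matched anchor has $\nu(R(u))\ge1$. If a regular anchor $u\in N_{i,j}$ is unmatched, then either $R(u)$ contains two points of $O$, or no point of $O$ is within $2\kappa r_i$ of $u$. In the latter case its core gives
$$\mu(R(u))\ge\frac{\omega_j}{2}(\kappa r_i)^z\ge2\lambda.$$
In both cases $\nu(R(u))\ge2$.

**Other anchors.** Let $v$ be a spread node of scale $i$ and excess $e$. We claim that
$$\nu(R(v))\ge\Gamma^{z(e-1)}/8.\tag{3}$$
Suppose $R(v)$ has fewer than this many points of $O$. Every $o\in O$ within $r_{i-1}$ of the core lies in $R(v)$, and by Lemma 5.4 it satisfies $w(\mathrm{Ball}(o,r_{i-1}))<2\omega_{L-i+1}$. These balls cover weight at most $\omega_{L-i+e}/4$. By (N2), at least this much weight in the core is farther than $r_{i-1}$ from $O$. Hence $\mu(R(v))\ge\lambda\Gamma^{z(e-1)}/4$, which proves (3).

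Let $U$ be the union of the regions of spread nodes. By Lemma 5.5, a point lies in at most one such region per excess. By (3), the number of spread nodes is at most
$$\sum_{v\text{ spread}}8\,\Gamma^{-z(e_v-1)}\nu(R(v))\le8\nu(U)\sum_{e\ge2}\Gamma^{-(e-1)}\le\frac{16\,\nu(U)}{\Gamma}.$$

An anchor that is not regular is either spread itself, or has excess 0 or 1 and is within $\kappa^5r_i$ of a spread node of its scale. By (N1), each spread node accounts for at most three such anchors. Their number is therefore at most $48\nu(U)/\Gamma\le\nu(U)/2$.

Finally, $U$ and the regions of the regular anchors are pairwise disjoint. ∎

### 5.4 Matched Anchors

**Lemma 5.7.** *If the anchor $u$ of $p\in S$ is matched to $o\in O$, then $g(o,p)\le\mu(R(u))$.*

*Proof.* Assume $o\ne p$. Let $u$ have scale $i$, and let $t$ be the radius of $R(u)$. The first step from $u$ has length at most $t/10$, and the rest of the path has length at most $r_i$. So all later nodes on the path, together with their cores, lie within $t/2$ of $u$. In particular $\mathrm{dist}(o,p)<r_{i+1}$, so the scale $\ell$ that defines $g(o,p)$ is at most $i-1$.

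Call a node of scale $s$ *close* if it is within $2\kappa r_s$ of $o$. The anchor is close. No node of scale $\ell$ on the path is close, since Lemma 4.1 would then give $\mathrm{dist}(o,p)<r_{\ell+1}$. Let $v$ be the first node on the path that is not close. Its scale $s$ satisfies $\ell\le s\le i-1$.

The path left scale $s+1$ from a close node $u'$. By (N3), some node of scale $s$ and class $j(o,\ell)$ is within $r_{s+1}/2$ of $o$, hence within $\kappa^2r_{s+1}$ of $u'$. The corresponding down pointer of $u'$ is therefore not null. So the path entered scale $s$ in a class at least $j(o,\ell)$. Side steps raise the class, so the class of $v$ is also at least $j(o,\ell)$.

The core of $v$ is at distance at least $\kappa r_s$ from $o$. It is at distance at least $t/2\ge\kappa r_s$ from the rest of $O$, which lies outside $R(u)$. Thus
$$\mu(R(u))\ge\frac{\omega_{j(o,\ell)}}2(\kappa r_s)^z\ge g(o,p).\qquad∎$$

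### 5.5 Proof of Lemma 5.1

Let $O$ be optimal with $|O|=k$. By Lemma 5.6, at most $k-q\le C/\lambda$ of its points are unmatched. By Lemma 5.3, they contribute at most $C$ to $\sum_og(o)$. The matched points contribute at most $C$ by Lemma 5.7, because their regions are disjoint. Lemma 5.2 now gives $\mathrm{cost}(X,S)\le3\beta C$.

For the second claim, apply Lemma 5.6 to an optimal set of $k'$ centers and use $q\le k$. ∎

## 6 Recourse and Update Time Analysis

**Lemma 6.1.** *The ordering can be maintained with $\tilde O(1)$ amortized moves and $\tilde O(T(n))$ expected amortized time per update.*

*Proof.* An update makes $\tilde O(1)$ changes to the sets $Y_{i,j}$. Each insertion into $Y_{i,j}$ accounts for at most one entry to $N_{i,j}$ and one exit from it. Each net takes part in $\tilde O(1)$ pointer structures.

A pointer change at $u$ can affect only the successor of $u$ and that of the one node whose side pointer targets $u$. Hence, amortized, $\tilde O(1)$ nodes are created, destroyed or given a new successor. Call them *changed*.

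A path containing no changed node is unaffected. So the price of $p$ can change only if the old or new path of a changed node ends at $p$. We recompute each such price by searching backward from $p$ along successors. By Lemma 4.1, this visits $\tilde O(1)$ nodes.

Store the points of each price in an array, and let the ordering be the concatenation of the arrays. When a point leaves an array, the last entry fills its position. When it enters an array, it is appended. A price change thus makes at most two moves. The time bound follows from Lemmas 2.2 and 3.1–3.3. ∎

## 7 From the Ordering to the Hierarchy

### 7.1 Cost Estimation

**Lemma 7.1.** *For dynamic sets $X$ and $S$, one can maintain, whenever $S\ne\emptyset$, a number between $\mathrm{cost}(X,S)$ and $8(22c^3)^z\,\mathrm{cost}(X,S)$ with high probability. This takes $\tilde O(1)$ expected amortized ANN operations per update.*

*Proof.* Let $F(\rho)$ be the weight of the points farther than $\rho$ from $S$. For all powers of two $\rho\in[1/(22c^3),\Delta]$ and $\omega\in[1,W]$, keep $\Lambda$ independent samples of $X$. Each contains $x$ with probability $1-e^{-w(x)/\omega}$.

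For each sample, maintain a net of separation $2c\rho$ and pointers of radius $\rho$ from this net to $S$. The sample *fires* if some pointer is null. If it fires, it contains a point farther than $\rho$ from $S$. If it does not, all its points are within $11c^3\rho$ of $S$.

A sample meets a set of weight $F$ with probability $1-e^{-F/\omega}$. By Chernoff bounds, a majority of the samples fire if $F(11c^3\rho)\ge\omega$, and a majority do not fire if $F(\rho)\le\omega/2$.

Let $\hat F(\rho)$ be twice the largest $\omega$ for which a majority fire, or 0 if there is none. Then $F(11c^3\rho)\le\hat F(\rho)\le4F(\rho)$. Summing the contribution of each point over $\rho$ gives
$$(22c^3)^{-z}\,\mathrm{cost}(X,S)\le\sum_\rho\rho^z\hat F(\rho)\le8\,\mathrm{cost}(X,S).$$
We report this sum multiplied by $(22c^3)^z$. ∎

Let $n_L$ be the number of points of price at least $L$. For every $L$, maintain an estimate $\hat C_L$ of $\mathrm{cost}(X,S_{n_L})$ by Lemma 7.1. If $p_k$ has price $L$, define
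$$\hat C(k):=\beta\big(\hat C_L+(n_L-k)\Gamma^{zL}\big).$$

**Lemma 7.2.** *$\mathrm{cost}(X,S_k)\le\hat C(k)\le(2c)^{O(z)}\,\mathrm{OPT}_k$.*

*Proof.* For the first inequality, apply Lemmas 5.2 and 5.3 with $O=S_{n_L}$. Only the $n_L-k$ points of $O$ outside $S_k$ have $g(o)>0$.

For the second, apply Lemma 5.1 to the prefix $S_{n_L}$. It gives $\mathrm{cost}(X,S_{n_L})\le3\beta\,\mathrm{OPT}_{n_L}\le3\beta\,\mathrm{OPT}_k$ and $(n_L-k)\Gamma^{zL}\le\mathrm{OPT}_k$. ∎

### 7.2 Implicit Parents

We group the levels by cost, following [Pla06]. For $b\ge0$, let $k_b$ be the least $k$ with $\hat C(k)<(4c)^{zb}$. Then $k_0=|X|$, and the sequence decreases to 1 in $\tilde O(1)$ steps. Since $\hat C$ is linear on each array, all $k_b$ can be recomputed in $\tilde O(1)$ time.

For $k_{b+1}<t\le k_b$, the parent of $p_t$ is a $c$-approximate nearest neighbor of $p_t$ in $S_{k_{b+1}}$. We compute it on demand. Every dyadic interval of positions in every array has an ANN structure, and a prefix is a union of $\tilde O(1)$ such intervals. Answers do not change between updates, so they define one hierarchy. Each point has $\tilde O(1)$ ancestors, so its center at any level is found with $\tilde O(1)$ queries.

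**Lemma 7.3.** *The assignment at level $k$ costs at most $2(8c^2)^z\,\hat C(k)$.*

*Proof.* Let $\pi_b(x)$ be the first ancestor of $x$ in $S_{k_b}$, and let
$$E_b:=\Big(\sum_xw(x)\,\mathrm{dist}(x,\pi_b(x))^z\Big)^{1/z}.$$
The choice of parents and the triangle inequality give
$$\mathrm{dist}(x,\pi_{b+1}(x))\le(1+c)\,\mathrm{dist}(x,\pi_b(x))+c\,\mathrm{dist}(x,S_{k_{b+1}}).$$
By Minkowski's inequality and Lemma 7.2, $E_{b+1}\le2cE_b+c(4c)^{b+1}$. Since $E_0=0$, induction gives $E_b\le2c(4c)^b$.

Level $|X|$ has cost zero. If $k_{b+1}\le k<k_b$, then each $x$ is assigned to $\pi_b(x)$ or $\pi_{b+1}(x)$. The cost is at most $E_b^z+E_{b+1}^z\le2(8c^2)^z(4c)^{zb}$. Finally, $\hat C(k)\ge(4c)^{zb}$ because $k<k_b$. ∎

Lemmas 6.1 and 7.1–7.3 prove Items 1–4 of Theorem 1.1.

## 8 Improving the Update Time for the Top $K$ Levels

We run the algorithm on a summary of $X$. The summary is the successive sampling scheme of [MP04], made dynamic as in [BCLP23]. We include the proof because we need it with approximate neighbors.

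**Lemma 8.1.** *One can maintain a partition of $X$ into $\tilde O(K)$ groups, a representative in each group, and a number $M$, such that with high probability*
$$\sum_xw(x)\,\mathrm{dist}(x,\mathrm{rep}(x))^z\le M\le O((4c)^z)\,\mathrm{OPT}_K.$$
*Amortized, an update takes $\tilde O(T(\tilde O(K)))$ time and changes $\tilde O(1)$ groups.*

*Proof.* Treat each weight range $[2^a,2^{a+1})$ separately. Let $s=\Theta(K\Lambda)$.

**Construction.** Let $U_1$ be the points in the range. While $|U_i|>s$, build an ANN structure on $s$ uniform samples from $U_i$, and query all of $U_i$. Group the $\lceil|U_i|/2\rceil$ points with the smallest reported distances according to their answers. Let $\rho_i$ be the largest of these distances, and pass the other points to $U_{i+1}$. In the last layer every point is its own group. Any surviving point of a group represents it.

New points join the last layer. A layer built on $n_i$ points is rebuilt, together with all later layers, after $\lceil\max(n_i,s)/10\rceil$ updates. Hence $n_{i+1}\le0.6\,n_i$, and the bounds on size, time and changes follow.

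Let $M$ be the sum of $2^{a+1}n_i(2\rho_i)^z$ over all ranges and all layers other than the last. A group of layer $i$ has diameter at most $2\rho_i$, which gives the first inequality.

**Bounding $M$.** Fix a time and an optimal set $O$ of $K$ centers at that time. Consider $U_i$ when its layer was built. Sort the points of each cluster of $O$ by distance to their center, and call a point *unlucky* if it precedes every sample point of its cluster.

The unlucky points form a union of $K$ prefixes that the sample missed. There are at most $(n+1)^K$ such unions, and one with more than $n_i/10$ points is missed with probability at most $0.9^s$. So with high probability at most $n_i/10$ points are unlucky. Every other point $x$ has reported distance at most $2c\,\mathrm{dist}(x,O)$.

At least $n_i/2$ points had reported distance at least $\rho_i$, and at most $n_i/10$ have since been deleted. Thus at least $0.3\,n_i$ current points satisfy $\mathrm{dist}(x,O)\ge\rho_i/(2c)$. Let $f(t)$ be the $\lceil t\rceil$-th largest value of $\mathrm{dist}(x,O)^z$ in the range. Then
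$$\int_{0.18n_i}^{0.3n_i}f(t)\,dt\ge0.12\,n_i\Big(\frac{\rho_i}{2c}\Big)^z.$$
These intervals have disjoint interiors. Summing over layers, and then over ranges with their weights, gives the second inequality. ∎

Give each representative the weight of its group, and run our algorithm on the representatives. A weight change is a deletion followed by an insertion. This input is independent of the algorithm's coins. Assign each point to the center of its representative. If there are fewer than $k$ representatives, level $k$ uses all of them.

Moving points to their representatives changes the $z$-th root of the cost of any assignment by at most $M^{1/z}$. Restricting centers to representatives loses a factor of at most $2^z$. For $k\le K$ we have $M\le O((4c)^z)\,\mathrm{OPT}_k$. Hence the ratio remains $(2c)^{O(z)}$, and $2^z(\hat C(k)+M)$ estimates $\mathrm{OPT}_k$ within such a factor. This completes the proof of Theorem 1.1. ∎

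## 9 Nearest Neighbor Search as a Barrier

**Proposition 9.1.** *Fix $k\ge2$, and suppose a dynamic algorithm maintains an $\alpha$-approximate set of $k$ centers from a weighted input. Let $Y$ be a set of $k$ points subject to a fixed sequence of replacements and queries.*

1. *If the algorithm also reports centers in an $\alpha$-approximate assignment, then $\alpha^{1/z}$-ANN queries on $Y$ can be answered with $O(1)$ of its operations per replacement or query.*
2. *Even without an assignment, $\mathrm{dist}(q,Y)$ can be estimated within a factor $(2\alpha^2)^{1/z}$. Each replacement or query takes $O(\log(2\alpha\Delta^z))$ updates and $O(1)$ expected distance evaluations.*

*Proof.* Let $D:=\lceil\Delta^z\rceil$. Give every point of $Y$ a weight larger than $\alpha D^2$. To answer a query $q\notin Y$, insert it temporarily with weight $D$. Exactly one of the $k+1$ points is not a center. Omitting $q$ costs $A:=D\cdot\mathrm{dist}(q,Y)^z\le D^2$, so no heavy point can be omitted. The centers are therefore $Y$, and the center assigned to $q$ proves Item 1.

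For Item 2, fix one of the $k$ positions of $Y$ at random, and let $a$ be the point in that position. Keep the distances from $a$ to the rest of $Y$ in a heap. A replacement forces us to recompute the heap with probability $1/k$.

During a query, let the weight of $a$ run through $1,2,4,\dots$ until it exceeds $\alpha D^2$. The cost $B$ of omitting $a$ is known at every step, and the algorithm omits either $q$ or $a$. If it omits $q$, then $A\le\alpha B$. If it omits $a$, then $B\le\alpha A$.

The first step has $B\le A$, and the last step omits $q$. So at the first step that omits $q$, we have $A/\alpha\le B\le2\alpha A$. ∎

These queries inherit the amortized time of the clustering algorithm and are answered for non-adaptive sequences, whereas Definition 2.1 asks for read-only queries with a worst-case time bound. Up to this difference, constant-factor dynamic hierarchical clustering and constant-factor ANN search have the same complexity in every metric space, within polylogarithmic factors.
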